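# Minimax optimality gaps for sampled integer recourse models with quadratic growth and bounded higher-order total variations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately a two-stage mixed-integer model with complete recourse can be solved from $N$ observations of its random right-hand side, when the $k$-th derivatives of the unknown density have total variation at most $B_k$, $k=0,1,\dots$. If the objective grows quadratically with modulus $\kappa$, we construct a solution with expected optimality gap $O(H/(\kappa N))$, where $H=\max\{1,\inf_k (NB_k^2)^{1/(2k+1)}\}$. In the strongly convex case with $B_1<\infty$, a one-pass algorithm attains this bound by solving two second-stage problems per row and observation. We prove matching lower bounds for right-hand sides of large scale $\sigma$, with $\kappa$ of order $1/\sigma$. They hold for every recourse structure with a purely integer row, if the first stage is a convex body of size $\sigma$ with identity technology matrix and a cost vector interior to the dual region. In this setting the minimax gap is of order $(\sigma/N)\min\{H,S\}$, where $S=\max\{1,(N/\sigma^2)^{1/3}\}$, uniformly over all sequences with $B_0\le 1$ and $B_k\ge 2\sigma^{-k-1}$. The corresponding order is $\sigma/N$ for continuous recourse, and $\sigma S/N$ for the sample average approximation of the integer model, however smooth the density is.

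**Keywords** Stochastic integer programming · Total variation · Sample complexity · Minimax bounds

## 1 Introduction

The subject of this paper is the two-stage problem

$$\eta^*:=\min_{x\in X}F(x),\qquad F(x):=cx+Q(Tx),\tag{1}$$

whose recourse function $Q$ and value function $v$ are given by

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\qquad v(s):=\min_y\{qy: Wy\ge s,\ y\in Y\},\qquad z,s\in\mathbb R^m.$$

Here $W$ is rational and $Y=\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$. The set $X$ is nonempty and compact, and may carry integrality restrictions. The decision $x$ is taken before $\omega$ is revealed, and $y$ afterwards. The case $W=I_m$, $Y=\mathbb Z^m_+$ is known as simple integer recourse (SIR). We work under three assumptions.

- (i) The function $v$ is finite everywhere and not identically zero.
- (ii) The vector $\omega$ has a finite mean and a probability density function (pdf) $f$.
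- (iii) The pdf is unknown, and we observe independent copies $\omega^1,\dots,\omega^N$ of $\omega$.

A solution $\hat x$ computed from the sample is judged by its expected optimality gap $\mathbb E[F(\hat x)]-\eta^*$.

The standard method is the sample average approximation (SAA), which replaces $Q$ by $Q_N(z):=N^{-1}\sum_n v(\omega^n-z)$. Its convergence for integer recourse is studied by Schultz (1996) and Eichhorn and Römisch (2007); the basic rate for optimal values is $N^{-1/2}$. Kleywegt et al. (2002) and Cheng et al. (2026) give sample sizes for problems whose decisions are discrete. The SAA of (1) is a large mixed-integer program, and $Q_N$ may be discontinuous even when $Q$ is smooth.

A second approach replaces $Q$ by a convex approximation. Romeijnders et al. (2016a, b) bound the resulting error by total variations of the densities. Van der Laan et al. (2018) refine such bounds to a hierarchy by including the total variations of derivatives of the density, and Kryeziu (2026) gives multivariate bounds involving mixed derivatives. For SIR models with a normal distribution, including the first derivative improves the bound by a factor that tends to three, but does not change its order. Romeijnders et al. (2017) compare convex approximations with sampling numerically. These results concern particular methods. They leave open what the best possible performance guarantee is, and how much higher-order smoothness can contribute to it.

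We show that the hierarchy of total variations determines how much data an integer recourse model needs. Let $B_k\in(0,\infty]$ bound the total variation of the $k$-th derivatives of $f$, let $\sigma$ be the scale of $\omega$, and put

$$H:=\max\Big\{1,\ \inf_{k\ge0}\,(NB_k^2)^{1/(2k+1)}\Big\},\qquad S:=\max\big\{1,\ (N/\sigma^2)^{1/3}\big\}.\tag{2}$$

If $B_0<\infty$ and $F$ grows quadratically with modulus $\kappa$, a gap of order $H/(\kappa N)$ is attainable (Theorem 1). If $X$ is convex, $Q$ is strongly convex and $B_1<\infty$, it is attained with an explicit constant by an algorithm that treats one observation at a time (Theorem 3).

Our main result, Theorem 4, gives the matching lower bound. Suppose that one row of $W$ involves only integer variables, that $T=I_m$, that $X$ is a convex body of size $\sigma$, and that $c$ is interior to the dual feasible region. Let $\sigma$ be large, $\kappa$ of order $1/\sigma$, $B_0\le1$ and $B_k\ge2\sigma^{-k-1}$. Then the smallest worst-case gap of any method is of order

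$$\frac{\sigma}{N}\,\min\{H,S\},\tag{3}$$

with constants independent of $N$, $\sigma$ and the entire sequence $(B_k)$. For continuous recourse the order is $\sigma/N$, so $\min\{H,S\}$ is the statistical cost of integrality. In the same setting, the worst-case gap of the SAA has order $\sigma S/N$ (Theorems 2 and 5). This has three consequences there.

- If only the total variation of $f$ itself is bounded, the SAA is optimal.
- If $B_k$ is of order $\sigma^{-k-1}$, integrality costs only a constant factor up to $N=\sigma^{2k+2}$, whereas the SAA starts to lose at $N=\sigma^2$.
- For SIR models with $B_1$ of order $\sigma^{-2}$, the sampled shifted LP-relaxation is optimal up to $N=\sigma^4$. It has a better guarantee than the exact integer SAA for $\sigma^2\ll N\ll\sigma^5$.

Several ingredients come from statistics. Cube-root rates for discontinuous criteria are described by Kim and Pollard (1990). Horowitz (1992, 1993) improves on them by smoothing in the binary response model, and proves optimality for a fixed order of smoothness. For fixed $\sigma$ and finitely many finite $B_k$, our exponents of $N$ are the ones familiar from that work. Higher-order finite differences in stochastic optimization are used by Polyak and Tsybakov (1990), and with weights controlled uniformly in the order by Wu et al. (2026). Rásonyi and Tikosi (2023) analyze finite differences of discontinuous costs, and Anderson and Nguyen (2019) compare kernel smoothing with the SAA. To our knowledge, the two-sided bound (3) is new. Its dependence on $\sigma$ reflects that jumps of $v$ recur throughout the range of $\omega$.

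Section 2 defines the classes of densities and collects preliminary bounds. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats examples and the shifted LP-relaxation, and Section 6 concludes.

## 2 Total variation bounds and quadratic growth

The value function is nondecreasing and subadditive. With $L_i:=v(e_i)$, it follows that

$$0\le v(s+te_i)-v(s)\le L_i,\qquad s\in\mathbb R^m,\quad 0\le t\le1.\tag{4}$$

We write $|\cdot|$ for the Euclidean norm and put $L:=|(L_1,\dots,L_m)|>0$.

**Remark 1** Apart from measurability and the existence of optimal solutions, Section 3 uses only (4). By Blair and Jeroslow (1977), a finite value function of a rational mixed-integer program satisfies $|v(s)-v(s')|\le\alpha|s-s'|+\beta$ for some constants $\alpha,\beta$. Hence our upper bounds also cover complete recourse with binary variables and deterministic rational side constraints, with suitable $L_i$.

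For a finite signed measure, $\|\cdot\|_1$ denotes its total mass. For a function it is the $L^1$ norm.

**Definition 1** Let $|\Delta|_if^{(k)}:=\|\partial_i^{k+1}f\|_1$ if the weak derivatives $\partial_i^lf$, $l\le k$, are integrable and $\partial_i^{k+1}f$ is a finite measure. Otherwise, let $|\Delta|_if^{(k)}:=\infty$.

For $m=1$ this is the higher-order total variation of van der Laan et al. (2018). In general it is the expected total variation of the $k$-th derivative of the conditional pdf of $\omega_i$, given the other components.

**Definition 2** Let $\kappa>0$, and let $B=(B_0,B_1,\dots)$ have entries in $(0,\infty]$, with $B_0<\infty$. The class $\mathcal P(B,\kappa)$ consists of the pdfs with finite mean such that $|\Delta|_if^{(k)}\le B_k$ for all $i$ and $k$, and such that, for an optimal solution $x^*$ and $z^*:=Tx^*$,

$$F(x)\ge\eta^*+\tfrac\kappa2|Tx-z^*|^2,\qquad x\in X.\tag{5}$$

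If $X$ is convex, $\mathcal P^{sc}(B,\kappa)$ is the subclass for which $Q$ is strongly convex on $TX$ with modulus $\kappa$.

For integrable $g$, define $Q_g(z):=\int[v(s-z)-v(s)]g(s)\,ds$. The bracket is bounded by (4), and $Q_f=Q-Q(0)$. Moreover,

$$Q_g(z+w)-Q_g(z)=\int[v(s-w)-v(s)]\,g(s+z)\,ds.\tag{6}$$

**Lemma 1** *Let $\|g\|_{1,i}:=\|g\|_1+\|\partial_ig\|_1$ be finite. Then, for $t>0$,*

$$\int[v(s+te_i)-v(s)]\,|g(s)|\,ds\le tL_i\|g\|_{1,i}.$$

*In particular, $Q_g$ is Lipschitz in $z_i$ with constant $L_i\|g\|_{1,i}$. If all $\partial_ig$ are integrable functions, then $Q_g$ is continuously differentiable.*

*Proof* By mollification we may assume that $g$ is smooth. Restrict $v$ and $g$ to a line parallel to $e_i$, and let $\nu$ be the Stieltjes measure of $v$ on this line. By (4), $\nu((l,l+1])\le L_i$ for all $l\in\mathbb Z$. The integral over the line equals $\int_0^t\int|g(u-r)|\,\nu(du)\,dr$, and

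$$\int|g(u-r)|\,\nu(du)\le L_i\sum_{l}\sup_{u\in(l,l+1]}|g(u-r)|\le L_i\Big(\int|g|+\int|g'|\Big).$$

Integrating over all such lines proves the inequality, and (6) gives the Lipschitz constant. Under the last assumption, the mollifications $g_\varepsilon$ converge to $g$ in every norm $\|\cdot\|_{1,i}$. The functions $Q_{g_\varepsilon}$ are smooth, so their gradients converge uniformly. $\square$

Thus $Q$ is Lipschitz with constant $(1+B_0)L$. We next give two situations in which (5) holds.

**Remark 2** For fixed $f$ and $X$, condition (5) holds with some $\kappa>0$ for almost every $c$. Indeed, the optimal value $\eta^*(c)$ is concave and Lipschitz in $c$, and hence twice differentiable almost everywhere by Alexandrov's theorem. At such a point, $\eta^*(c+u)\ge\eta^*(c)+ux^*-C|u|^2$ for all $u$ and some $C$. Since $F(x)+ux\ge\eta^*(c+u)$, optimizing over $u$ gives $F(x)-\eta^*\ge|x-x^*|^2/(4C)$.

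The second situation is that of dispersed right-hand sides. Let $\Lambda:=\{\lambda\ge0:\lambda W\le q\}$ be the dual feasible region, so that the LP-relaxation of $v$ is $v_{LP}(s)=\max_{\lambda\in\Lambda}\lambda s$. The region has interior points if, for example, $q>0$. The next lemma transfers the strong convexity of continuous recourse (Schultz 1994) to integer recourse.

**Lemma 2** *Suppose that $\Lambda$ has interior points. Let $\xi$ have a positive $C^2$ pdf $\phi$ such that $(1+|s|)\partial^\alpha\phi(s)$ is integrable for $|\alpha|\le2$, and let $Q_{LP}(\zeta):=\mathbb E[v_{LP}(\xi-\zeta)]$. For every compact set $Z'$ there are positive constants $\kappa_0,\kappa_1,\sigma_0,C$ such that, if $\omega=\sigma\xi$ and $\sigma\ge\sigma_0$,*

$$|\nabla Q(\sigma\zeta)-\nabla Q_{LP}(\zeta)|\le\frac C\sigma,\qquad\frac{2\kappa_0}\sigma I\preceq\nabla^2Q(\sigma\zeta)\preceq\frac{\kappa_1}\sigma I,\qquad\zeta\in Z'.$$

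*Proof* Round up the integer components of a solution of the LP-relaxation. This violates each row by at most a constant, which can be repaired by adding a fixed element of $Y$. Hence $0\le v-v_{LP}\le\gamma$ for a constant $\gamma$. As $v_{LP}$ is positively homogeneous,

$$\sigma^{-1}Q(\sigma\zeta)-Q_{LP}(\zeta)=\sigma^{-1}\int(v-v_{LP})(\sigma s)\,\phi(s+\zeta)\,ds.$$

The derivatives of order at most two of this function of $\zeta$ are $O(1/\sigma)$, uniformly in $\zeta$. By compactness, it remains to show that the continuous matrix $\nabla^2Q_{LP}(\zeta)$ is positive definite.

Let $u$ be a unit vector. Choose a smooth, compactly supported $\chi$ with $0\le\chi\le\phi(\cdot+\zeta)$ that is positive on the unit ball. The convolution of $v_{LP}$ with a nonnegative function is convex, so

$$u^\top\nabla^2Q_{LP}(\zeta)u\ge\int\chi\,d(\partial_u^2v_{LP}).$$

The nonnegative measure $\partial_u^2v_{LP}$ does not vanish on the unit ball, because $v_{LP}(u)+v_{LP}(-u)>0$ when $\Lambda$ has interior points. The right-hand side is therefore positive. $\square$

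## 3 Upper bounds on the expected optimality gap

In Section 3.1 we introduce one smoothing operator that serves all orders $k$ simultaneously. Section 3.2 bounds the sampling error, and Section 3.3 combines the two. In this section, $C$ denotes constants that depend only on $m$ and on an upper bound for $B_0$. Optimal solutions of sampled problems are chosen measurably.

### 3.1 A smoothing operator of infinite order

We use two classical inequalities for $g\in L^1(\mathbb R)$ with $g'\in L^1(\mathbb R)$ and Fourier transform $\hat g(\theta)=\int g(t)e^{-i\theta t}dt$.

- *Bernstein's inequality.* If $\hat g$ vanishes outside $[-\Omega,\Omega]$, then $\|g'\|_1\le\Omega\|g\|_1$ (Boas 1954).
- *Bohr's inequality.* If $\hat g$ vanishes on $(-\Omega,\Omega)$, then $\|g\|_1\le\frac\pi{2\Omega}\|g'\|_1$. See Hörmander (1954) for the supremum norm; the $L^1$ version follows by convolving $g$ with bounded functions.

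Write $\arcsin(t)/t=\sum_{l\ge0}a_lt^{2l}$, so that $a_l>0$, $a_0=1$ and $\sum_la_l=\pi/2$. Define

$$b_j:=(-1)^j\sum_{l\ge|j|}a_l\,4^{-l}\binom{2l}{l+j},\qquad j\in\mathbb Z.$$

Then $\sum_j|b_j|=\pi/2$, and the binomial theorem gives

$$\sum_jb_je^{ij\theta}=\sum_la_l\sin^{2l}(\theta/2)=\frac{\theta/2}{\sin(\theta/2)},\qquad|\theta|\le\pi.\tag{7}$$

**Definition 3** For $h\in(0,1]$, let $k_h:\mathbb R\to\mathbb R$ equal $b_j/h$ on $(jh-h/2,\,jh+h/2]$. Let $K_i$ denote convolution with $k_h$ in coordinate $i$, and put $K:=K_1\cdots K_m$.

The derivative of a smoothed function is a combination of differences:

$$\partial_iK_ig(s)=\sum_jb_j\,\frac{g(s+(j+\frac12)he_i)-g(s+(j-\frac12)he_i)}h.\tag{8}$$

This is a form of the differentiation formula of Boas (1937).

**Lemma 3** *Let $|\Delta|_if^{(k)}\le B_k$ for all $i,k$, and let $h=1/H$. Then, for every $i$,*

$$\|K_if-f\|_{1,i}^2\le32\,H/N\qquad\text{and}\qquad\|Kf-f\|_{1,i}^2\le C\,H/N.$$

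*Proof* By (2), there is a $k$ with $NB_k^2\le(2H)^{2k+1}$, that is,

$$(h/2)^{2k}B_k^2\le2H/N.\tag{9}$$

Mollifying $f$ does not increase the total variations, and the left-hand sides in the lemma are lower semicontinuous in $L^1$. We may thus assume that all derivatives of $f$ are integrable.

By (7), $\hat k_h=1$ on $[-\pi/h,\pi/h]$. Hence Bohr's inequality applies, with constant $h/2$, to $K_if-f$ and its derivatives on almost every line parallel to $e_i$. Applying it repeatedly and using $\|k_h\|_1=\pi/2$, we obtain

$$\|\partial_i^l(K_if-f)\|_1\le(1+\pi/2)(h/2)^{k+1-l}B_k,\qquad l=0,1.\tag{10}$$

The sum of these two bounds is at most $4(h/2)^kB_k$, and (9) yields the first claim.

For the second, write $K-I=(K_i-I)+K_i(K'-I)$ with $K':=\prod_{j\ne i}K_j$. Telescoping and (10) give $\|(K'-I)f\|_1\le C(h/2)^{k+1}B_k$. By (8), $\|K_ig\|_{1,i}\le\frac{3\pi}{2h}\|g\|_1$ for integrable $g$. So $\|Kf-f\|_{1,i}\le C(h/2)^kB_k$, and (9) applies again. $\square$

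### 3.2 Sampling error

Put $p:=4m$ and $\|V\|_p:=(\mathbb E|V|^p)^{1/p}$ for random variables $V$. For independent, identically distributed and centered $V_n$, the inequality of Rosenthal (1970) states that

$$\Big\|\frac1N\sum_nV_n\Big\|_p\le C\big(N^{-1/2}\|V_1\|_2+N^{1/p-1}\|V_1\|_p\big).$$

Let $G_N:=Q_N-Q$. For a random function $G$ on $\mathbb R^m$ and $\mu>0$, define

$$\Phi_\mu(G):=\mathbb E\sup_{z}\big\{|G(z)-G(z^*)|-\mu|z-z^*|^2\big\}.$$

The next lemma is proved by standard chaining and peeling (van der Vaart and Wellner 1996).

**Lemma 4** *Let $|\Delta|_if^{(0)}\le B_0$ for all $i$.*

- *(i) If $t\ge N^{-1}(1+B_0)^{-2}$, then $\|G_N(z+te_i)-G_N(z)\|_p\le CL\max\{\sqrt t,t\}/\sqrt N$ for all $z$ and $i$.*
- *(ii) If $G$ has continuous paths and $\|G(z+te_i)-G(z)\|_p\le\tau t$ for all $z$, $i$ and $t>0$, then $\Phi_\mu(G)\le C\tau^2/\mu$.*
- *(iii) If $\mu\le LN$, then $\Phi_\mu(G_N)\le C\dfrac{L^2}{\mu N}\max\{1,(N\mu^2/L^2)^{1/3}\}$.*

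*Proof* Let $V:=v(\omega-z)-v(\omega-z-te_i)$. For $t\le1$ we have $0\le V\le L$, and $\mathbb EV\le(1+B_0)Lt$ by Lemma 1. Thus $\mathbb EV^2\le CL^2t$ and $\mathbb EV^p\le CL^pt$. For $t\ge1$ we have $0\le V\le2Lt$. In both cases Rosenthal's inequality gives (i), since $Nt$ is bounded below.

Let $Y_r$ be the supremum of $|G(z)-G(z^*)|$ over the cube $|z-z^*|_\infty\le r$, and let $\Gamma_l$ be the grid of mesh $r2^{-l}$ through $z^*$ in this cube. Every point of $\Gamma_l$ is joined to a point of $\Gamma_{l-1}$, or to $z^*$ if $l=0$, by at most $m$ edges of $\Gamma_l$. There are at most $C2^{lm}$ such edges. If $\varepsilon(t)$ bounds the $p$-norm of the increments over edges of length $t$, then

$$\Big\|\max_{z\in\Gamma_{l_0}}|G(z)-G(z^*)|\Big\|_p\le C\sum_{l\le l_0}2^{l/4}\varepsilon(r2^{-l}).\tag{11}$$

In case (ii), let $l_0\to\infty$ to obtain $\|Y_r\|_p\le C\tau r$.

In case (iii), let $r\ge1/N$ and choose $l_0$ such that the mesh lies in $[1/N,2/N)$. By (i), the sum in (11) is at most $CL\max\{\sqrt r,r\}/\sqrt N$. Both $Q_N$ and $Q$ are nonincreasing, and $Q$ varies by at most $CL/N$ on a grid cell. Hence, up to $CL/N$, the values of $G_N$ in a cell lie between its values at two opposite corners. Since $1/N\le\sqrt{r/N}$, we find $\|Y_r\|_p\le CL\max\{\sqrt r,r\}/\sqrt N$.

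Put $r_0:=\tau/\mu$ in case (ii). In case (iii), put $r_0:=\max\{w,w^{2/3}\}$ with $w:=L/(\mu\sqrt N)$; then $r_0\ge1/N$. In both cases $\|Y_r\|_p\le C\mu r_0r$ for all $r\ge r_0$. Using $(y-t)^+\le y^4/t^3$ for $y\ge0$, $t>0$, we obtain

$$\Phi_\mu\le\mathbb EY_{r_0}+\sum_{j\ge1}\mathbb E\big(Y_{2^jr_0}-\mu4^{j-1}r_0^2\big)^+\le C\mu r_0^2\Big(1+\sum_{j\ge1}4^{-j}\Big).$$

Substituting $r_0$ proves (ii) and (iii). $\square$

**Lemma 5** *Suppose that (5) holds. Let $\hat x$ minimize $cx+(Q+E+G)(Tx)$ over $X$, where $E$ is Lipschitz with constant $\beta$ and $G$ is random. Then*

$$\mathbb E[F(\hat x)]-\eta^*\le4\beta^2/\kappa+2\Phi_{\kappa/8}(G).$$

*Proof* Put $R:=F(\hat x)-\eta^*$, $\hat z:=T\hat x$ and $d:=|\hat z-z^*|$. Optimality of $\hat x$ gives $R\le\beta d+|G(\hat z)-G(z^*)|$, and (5) gives $R\ge\kappa d^2/2$. Therefore,

$$R=2R-R\le\big(2\beta d-\tfrac\kappa4d^2\big)+2\big(|G(\hat z)-G(z^*)|-\tfrac\kappa8d^2\big).$$

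The first bracket is at most $4\beta^2/\kappa$. $\square$

### 3.3 Error bounds

Define the smoothed sample recourse function by

$$Q_N^h(z):=\int[Q_N(z+u)-Q_N(u)]\prod_ik_h(u_i)\,du.$$

The integral converges absolutely by (4), and $Q_N^h$ is Lipschitz by (8).

**Theorem 1** *Let $f\in\mathcal P(B,\kappa)$ and $h=1/H$, and let $\hat x$ minimize $cx+Q_N^h(Tx)$ over $X$. Then*

$$\mathbb E[F(\hat x)]-\eta^*\le C\,\frac{L^2H}{\kappa N}.$$

*Proof* By (6), up to an additive constant, $Q_N^h=Q+Q_{Kf-f}+G^h$, where $G^h$ is obtained from $G_N$ in the same way as $Q_N^h$ from $Q_N$. By Lemmas 1 and 3, $Q_{Kf-f}$ has a Lipschitz constant $\beta$ with $\beta^2\le CL^2H/N$.

By (8), $\partial_iG^h$ is a signed mixture, of total weight $(\pi/2)^m$, of differences $(G_N(z'+he_i)-G_N(z'))/h$. Since $H\le\max\{1,NB_0^2\}$, Lemma 4(i) applies with $t=h$. Minkowski's inequality gives

$$\|G^h(z+te_i)-G^h(z)\|_p\le CL\sqrt{H/N}\;t,\qquad t>0.$$

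The result follows from Lemma 4(ii) and Lemma 5. $\square$

**Theorem 2** *Let $f\in\mathcal P(B,\kappa)$, and let $\hat x$ be an optimal solution of the SAA. If $\kappa\le L$, then*

$$\mathbb E[F(\hat x)]-\eta^*\le C\,\frac{L^2}{\kappa N}\max\big\{1,(N\kappa^2/L^2)^{1/3}\big\}.$$

*If $v$ is Lipschitz with constant $L'$, then the gap is at most $CL'^2/(\kappa N)$ for every $\kappa$.*

*Proof* Apply Lemma 5 with $E=0$ and $G=G_N$. The first bound follows from Lemma 4(iii). For Lipschitz $v$, Rosenthal's inequality shows that Lemma 4(ii) applies with $\tau=CL'/\sqrt N$. $\square$

Theorem 1 does not address the cost of computing $\hat x$. In the strongly convex case, which by Lemma 2 includes smooth and sufficiently dispersed right-hand sides, we can avoid global optimization.

**Definition 4** Let $X$ be convex, $h=1/H$ and $x_1\in X$. For $n=1,\dots,N$, put $z_n:=Tx_n$ and perform the following steps.

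1. Draw $J\in\mathbb Z$, independently of everything else, with $\mathbb P(J=j)=2|b_j|/\pi$.
2. For $i=1,\dots,m$, compute
$$g_{n,i}:=(-1)^J\frac\pi{2h}\Big[v\big(\omega^n-z_n-(J+\tfrac12)he_i\big)-v\big(\omega^n-z_n-(J-\tfrac12)he_i\big)\Big].$$
3. With $\alpha_n:=\kappa(n+1)/4$, let $x_{n+1}$ minimize $cx+g_nTx+\frac{\alpha_n}2|Tx-z_n|^2$ over $X$.

Return $\bar x:=\frac2{N(N+1)}\sum_{n=1}^Nn\,x_{n+1}$.

The step sizes and weights follow Lacoste-Julien et al. (2012). The method solves $2mN$ single-scenario problems. These are linear programs if $W$ is totally unimodular and all recourse variables are integer.

**Theorem 3** *Let $X$ be convex, $B_1<\infty$ and $f\in\mathcal P^{sc}(B,\kappa)$. Then*

$$\mathbb E[F(\bar x)]-\eta^*\le60\,(1+B_0)^2\,\frac{L^2H}{\kappa N}.$$

*Proof* By Lemma 1, $Q$ is continuously differentiable and Lipschitz with constant $\bar L:=(1+B_0)L$. Condition on the history before step $n$. By (6) and (8), the mean of $g_{n,i}$ is $\partial_iQ_{K_if}(z_n)$. Lemmas 1 and 3 show that the mean of $g_n$ is within $\beta$ of $\nabla Q(z_n)$, where $\beta^2=32L^2H/N$.

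The bracket in step 2 is at most $L_i$ in absolute value, and its absolute value has mean at most $(1+B_0)L_ih$. Hence $\mathbb E|g_n|^2\le\frac{\pi^2}4(1+B_0)L^2H$, and

$$\mathbb E(\bar L+|g_n|)^2\le V:=7\bar L^2H.$$

Put $d_n:=|z_n-z^*|$. Optimality in step 3, Lipschitz continuity and strong convexity give, respectively,

$$\begin{aligned}
cx_{n+1}+g_n(z_{n+1}-z^*)+\tfrac{\alpha_n}2|z_{n+1}-z_n|^2+\tfrac{\alpha_n}2d_{n+1}^2&\le cx^*+\tfrac{\alpha_n}2d_n^2,\\
Q(z_{n+1})&\le Q(z_n)+\bar L|z_{n+1}-z_n|,\\
Q(z_n)&\le Q(z^*)+\nabla Q(z_n)(z_n-z^*)-\tfrac\kappa2d_n^2.
\end{aligned}$$

Add these inequalities and maximize over $|z_{n+1}-z_n|$. This yields

$$F(x_{n+1})-\eta^*\le\frac{(\bar L+|g_n|)^2}{2\alpha_n}+(\nabla Q(z_n)-g_n)(z_n-z^*)+\frac{\alpha_n-\kappa}2d_n^2-\frac{\alpha_n}2d_{n+1}^2.$$

The conditional mean of the second term is at most $\beta d_n\le\beta^2/\kappa+\kappa d_n^2/4$. Taking expectations and multiplying by $n$, we find

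$$n\big(\mathbb E[F(x_{n+1})]-\eta^*\big)\le\frac{2V}\kappa+\frac{n\beta^2}\kappa+\frac\kappa8\,\mathbb E\big[n(n-1)d_n^2-(n+1)n\,d_{n+1}^2\big].$$

The last term telescopes. By convexity of $F$, the gap of $\bar x$ is at most $4V/(\kappa(N+1))+\beta^2/\kappa$, which implies the claim. $\square$

## 4 Lower bounds on the expected optimality gap

For a class $\mathcal P$ of densities, the minimax gap is

$$\mathcal R_N(\mathcal P):=\inf_{\hat x}\sup_{f\in\mathcal P}\big(\mathbb E_f[F(\hat x)]-\eta^*\big).$$

The infimum is over all, possibly randomized, rules that map the sample to $X$. They may use the model and the class, but not $f$. Consider the following conditions.

- **(A)** $T=I_m$ and $X=\sigma Z$, where $Z$ is a fixed compact convex set with interior points, and $c$ lies in the interior of $\Lambda$.
- **(I)** The first row of $W$ is integer and vanishes in the columns of the continuous variables.

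Under (A) we have $c_1>0$. Under (I), $v(s)$ depends on $s_1$ only through $\lceil s_1\rceil$. Every pure integer model with integer $W$ satisfies (I). Throughout this section (A) holds, and constants depend only on $(q,W,Y,c,Z)$.

### 4.1 A reference density

Let $\phi_1$ be the pdf on $\mathbb R$ proportional to

$$\frac{\sin^4(t/4)}{t^4}+\frac{\cos^4(t/4)}{(t-2\pi)^4}.$$

It is bounded above and below by positive multiples of $(1+|t|)^{-4}$, and its derivatives are $O((1+|t|)^{-4})$. Its Fourier transform vanishes outside $[-1,1]$.

Let $\phi$ be a translate of $\prod_i\phi_1(s_i)$. Since $c$ is interior to $\Lambda$, the function $c\zeta+Q_{LP}(\zeta)$ is coercive. We choose the translation such that its minimizer $\bar\zeta$ is interior to $Z$. The reference density is $f_0(s):=\sigma^{-m}\phi(s/\sigma)$, with recourse function $Q_0$ and objective $F_0$.

Apply Lemma 2 to the convex hull $Z'$ of $Z\cup(Z-e_1)$; this defines $\kappa_0$ and $\kappa_1$. For $\sigma\ge\sigma_0$, with $\sigma_0\ge2$ large enough, the following properties hold.

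- **(a)** On $\sigma Z'$ we have $(2\kappa_0/\sigma)I\preceq\nabla^2Q_0\preceq(\kappa_1/\sigma)I$.
- **(b)** The minimizer $z^*$ of $F_0$ is the center of a ball of radius $\rho\sigma$ in $X$, for a constant $\rho>0$. In particular, $\nabla Q_0(z^*)=-c$.
- **(c)** $|\Delta|_if_0^{(k)}\le\sigma^{-k-1}$ for all $i$ and $k$.
- **(d)** The fractional part of $\omega_1$ is uniformly distributed.

Property (b) holds because $|\nabla F_0(\sigma\bar\zeta)|\le C/\sigma$, so that $|z^*-\sigma\bar\zeta|\le C$ by (a). Property (c) is Bernstein's inequality. Property (d) holds because the characteristic function of $\omega_1$ vanishes on $2\pi\mathbb Z\setminus\{0\}$. In the terminology of Romeijnders et al. (2016b), the packed density of $\omega_1$ is constant.

We use Le Cam's two-point method (Tsybakov 2009). Write $\chi^2(f_1):=\int(f_1-f_0)^2/f_0$.

**Lemma 6** *Let $f_1$ be a pdf with finite mean, $|\Delta|_if_1^{(0)}\le1$ for all $i$, and $N\chi^2(f_1)\le1/2$. Suppose that its recourse function $Q_1$ is $C^2$, with $(\kappa_0/\sigma)I\preceq\nabla^2Q_1\preceq(2\kappa_1/\sigma)I$ on $X$. Put $g:=c+\nabla Q_1(z^*)$. Then, for every rule, the expected gaps under $f_0$ and $f_1$ sum to at least $\sigma|g|^2/C$.*

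*Proof* Let $R_j(z):=F_j(z)-\min_XF_j$, where $F_j$ is the objective under $f_j$. Put $\kappa_2:=\max\{2\kappa_1,(|c|+2L)/\rho\}$. Since $|g|\le|c|+2L$, the point $z^*-\sigma g/\kappa_2$ lies in $X$. Evaluating $F_1$ there gives $\min_XF_1\le F_1(z^*)-\sigma|g|^2/(2\kappa_2)$. By convexity of $F_1$ and by (a),

$$R_1(z)\ge\frac{\sigma|g|^2}{2\kappa_2}-|g|\,|z-z^*|,\qquad R_0(z)\ge\frac{\kappa_0}\sigma|z-z^*|^2.$$

Distinguishing whether $|z-z^*|$ exceeds $\sigma|g|/(4\kappa_2)$, we find $R_0(z)+R_1(z)\ge\sigma|g|^2/C$ on $X$.

The total variation distance between the two laws of the sample is at most $\frac12((1+\chi^2(f_1))^N-1)^{1/2}\le\frac12$. Their common part thus has mass at least $1/2$. Integrating $R_0+R_1$ against it proves the claim. $\square$

### 4.2 The minimax gap

**Theorem 4** *Assume (A). There are positive constants $\kappa_0,\sigma_0,C$ such that the following holds for all $\sigma\ge\sigma_0$, all $N\ge1$, and all sequences $B$ with*

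$$B_0\le1,\qquad 2\sigma^{-k-1}\le B_k\le\infty,\quad k=0,1,\dots$$

*Let $\mathcal P$ be either $\mathcal P(B,\kappa_0/\sigma)$ or $\mathcal P^{sc}(B,\kappa_0/\sigma)$.*

- *(i) If (I) holds, then*
$$\frac1C\,\frac\sigma N\min\{H,S\}\le\mathcal R_N(\mathcal P)\le C\,\frac\sigma N\min\{H,S\}.$$
- *(ii) If $v$ is Lipschitz, in particular if all recourse variables are continuous, then $\sigma/(CN)\le\mathcal R_N(\mathcal P)\le C\sigma/N$.*

*Proof* The upper bounds follow from Theorems 1 and 2, taking $\sigma_0\ge\kappa_0/L$. For the lower bounds, note that $f_0\in\mathcal P^{sc}(B,\kappa_0/\sigma)$. We construct alternatives $f_1$ in the same class. Below, $\theta\in(0,1)$ is a sufficiently small constant.

*Step 1: the bound $\sigma/(CN)$.* Let $a:=\theta/\sqrt N$ and $f_1:=(1-a)f_0+af_0(\cdot-\sigma e_1)$. This pdf satisfies (c). Its recourse function is $Q_1(z)=(1-a)Q_0(z)+aQ_0(z-\sigma e_1)$, which satisfies the bounds in (a) on $X$. The ratio $\phi(s-e_1)/\phi(s)$ is bounded, so $N\chi^2(f_1)\le C\theta^2\le1/2$. By (a) and (b),

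$$g_1=a\big[\partial_1Q_0(z^*-\sigma e_1)-\partial_1Q_0(z^*)\big]\le-2a\kappa_0.$$

Lemma 6 gives $\mathcal R_N\ge\sigma/(CN)$. This proves (ii). It also proves (i) if $H':=\min\{H,S\}<4\pi$.

*Step 2: a periodic perturbation.* Assume (I) and $H'\ge4\pi$. Then (2) implies

$$H'^{\,2k+1}\le NB_k^2\quad\text{for all }k,\qquad H'^{\,3}\le N/\sigma^2.\tag{12}$$

Let $M:=\lfloor H'/(2\pi)\rfloor$, so that $M\ge2$ and $M\ge H'/(4\pi)$. The Fejér kernel $\sum_{|l|<M}(1-|l|/M)e^{2\pi ilt}$ is nonnegative, has mean one, and attains its maximum $M$ at the integers. Therefore the periodic function

$$\psi(t):=\frac1M\sum_{0<|l|<M}\Big(1-\frac{|l|}M\Big)e^{2\pi ilt}$$

has mean zero and satisfies $|\psi|\le1$, $\int_0^1|\psi|\le2/M$, and $\psi=1-1/M$ on $\mathbb Z$. Define

$$f_1(s):=f_0(s)\big(1+a\,\psi(s_1-z_1^*)\big),\qquad a:=\theta\sqrt{M/N}\le\theta.$$

By (d), $f_1$ is a pdf, the difference $w:=f_1-f_0$ satisfies $\|w\|_1\le2a/M$, and $N\chi^2(f_1)\le2\theta^2\le1/2$. The Fourier transform of $w$ vanishes outside $[-2\pi M,2\pi M]^m$. For every multi-index $\alpha\ne0$, Bernstein's inequality gives

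$$\|\partial^\alpha w\|_1\le(2\pi M)^{|\alpha|}\frac{2a}M\le4\pi\theta\,\frac{H'^{\,|\alpha|-1/2}}{\sqrt N}.\tag{13}$$

*Step 3: $f_1$ belongs to the class.* By (12) and (13), $\|\partial_i^{k+1}w\|_1\le4\pi\theta B_k\le B_k/2$ for all $k$ simultaneously. Together with (c), this gives $|\Delta|_if_1^{(k)}\le B_k$.

Next, $\partial_jQ_w$ and $Q_{\partial_jw}$ differ by a constant, by (6). Lemma 1, (13) and (12) yield

$$|\partial_i\partial_jQ_w|\le L_i\big(\|\partial_jw\|_1+\|\partial_i\partial_jw\|_1\big)\le8\pi\theta L\,\frac{H'^{\,3/2}}{\sqrt N}\le\frac{8\pi\theta L}\sigma.$$

For small $\theta$, the Hessians of $Q_1$ and $Q_0$ differ by at most $\kappa_0/\sigma$ in norm. Hence $f_1\in\mathcal P^{sc}(B,\kappa_0/\sigma)$, and Lemma 6 applies.

*Step 4: the change in the gradient.* Write $s=(s_1,s')$. By (I), $v(s)=v(\lceil s_1\rceil,s')$. Differentiating $Q_j(z)=\int v(s)f_j(s+z)\,ds$ and summing by parts gives, for $j=0,1$,

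$$\partial_1Q_j(z^*)=-\sum_{l\in\mathbb Z}\int\big[v(l+1,s')-v(l,s')\big]\,f_j\big(z^*+(l,s')\big)\,ds'.$$

Only the values of $f_j$ on the hyperplanes $s_1\in z_1^*+\mathbb Z$ appear, and there $f_1=(1+a(1-1/M))f_0$. Since $\partial_1Q_0(z^*)=-c_1$, we obtain $g_1=-a(1-1/M)c_1$. Lemma 6 now gives

$$\mathcal R_N\ge\frac{\sigma a^2}C=\frac{\theta^2}C\,\frac{\sigma M}N\ge\frac{\theta^2}{4\pi C}\,\frac{\sigma H'}N.\qquad\square$$

If $B_1\le1/\sigma$, then $H\le S$. In that case the algorithm of Definition 4 attains the order in Theorem 4(i) on $\mathcal P^{sc}$.

**Remark 3** The factor $L^2$ in Theorem 3 has the right dependence on the number of rows. Take the SIR model with $q_i=1$, $c_i=1/2$ and $Z=[0,1]^m$, so that $L^2=m$. Let each marginal independently be one of the two densities constructed above for $m=1$, with equal probabilities, and let $f$ be their product. The gap is a sum over the coordinates. Lemma 6 applies to each term, with the other coordinates of the sample acting as randomization. This gives the lower bound $m\sigma\min\{H,S\}/(CN)$ with an absolute constant $C$.

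### 4.3 The sample average approximation

The SAA does not benefit from smoothness, even at the reference density, which belongs to every class in Theorem 4.

**Theorem 5** *Assume (A) and (I). There are constants $\sigma_0$ and $C$ such that, for $f=f_0$, $\sigma\ge\sigma_0$ and $N\ge\sigma^2$, every optimal solution $\hat z$ of the SAA satisfies*

$$\mathbb E[F_0(\hat z)]-\eta^*\ge\sigma^{1/3}N^{-2/3}/C.$$

*Consequently, for all $N\ge1$, the worst-case gap of the SAA over each class in Theorem 4 is of order $\sigma S/N$.*

*Proof* Let $t:=\theta(\sigma^2/N)^{1/3}\le\theta$ for a small constant $\theta$. Take $\sigma_0^2\ge1/\theta$, so that $Nt\ge1$. Put $V:=v(\omega-z^*)-v(\omega-z^*-te_1)$. By (a) and (b),

$$\mathbb EV\ge c_1t-\kappa_1t^2/(2\sigma)\ge c_1t/2.$$

By (I) and (d), $\mathbb P(V\ne0)\le t$. The Cauchy–Schwarz inequality gives $\mathbb EV^2\ge(\mathbb EV)^2/t$, and so $\operatorname{Var}V\ge c_1^2t/8$ for $t\le1/2$.

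Let $D:=G_N(z^*)-G_N(z^*+te_1)$, which is the centered sample mean of $V$. Then $\mathbb ED^2\ge c_1^2t/(8N)$, and $\mathbb ED^4\le C(t/N)^2$ by Lemma 4(i). Hölder's inequality yields

$$\mathbb ED^+=\tfrac12\mathbb E|D|\ge\tfrac12(\mathbb ED^2)^{3/2}(\mathbb ED^4)^{-1/2}\ge\gamma_0\sqrt{t/N},$$

where $\gamma_0>0$ does not depend on $\theta$.

Let $F_N$ be the SAA objective. Comparing $\hat z$ with both $z^*$ and $z^*+te_1$ gives

$$F_N(z^*)-F_N(\hat z)\ge D^+-\frac{\kappa_1t^2}{2\sigma}=D^+-\frac{\kappa_1}2\theta^{3/2}\sqrt{t/N}.$$

Fix $\theta$ small enough, and put $u:=\sigma^{1/3}N^{-2/3}$. Then $\mathbb E[F_N(z^*)-F_N(\hat z)]\ge\gamma_1u$ for a constant $\gamma_1>0$.

On the other hand, $F_N(z^*)-F_N(\hat z)\le|G_N(\hat z)-G_N(z^*)|$, since $F_0(\hat z)\ge F_0(z^*)$. Let $\mu:=A/\sigma$ for a constant $A\ge1$, and increase $\sigma_0$ so that $\mu\le LN$. As $\sigma/N\le u$, Lemma 4(iii) gives

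$$\gamma_1u\le\frac A\sigma\,\mathbb E|\hat z-z^*|^2+CA^{-1/3}u.$$

Choose $A$ so that the last term is at most $\gamma_1u/2$. By (a), the expected gap is at least $(\kappa_0/\sigma)\mathbb E|\hat z-z^*|^2\ge\kappa_0\gamma_1u/(2A)$.

For the final statement, the upper bound is Theorem 2. The lower bound has just been proved for $N\ge\sigma^2$, and follows from Theorem 4 for $N<\sigma^2$. $\square$

## 5 Applications and examples

We first evaluate the minimax gap for specific sequences $B$, and then return to the shifted LP-relaxation. We write $\asymp$ for equality up to constant factors that depend only on the model.

### 5.1 Specific total variation bounds

Both examples are in the setting of Theorem 4(i).

**Example 1** Let $B_k=2\sigma^{-k-1}$ for $k\le r$, and $B_k=\infty$ for $k>r$. If $r=0$, then $H\ge S$, so the SAA is minimax optimal up to a constant. If $r\ge1$, then $H\le S$ and $H=\max\{1,(4N/\sigma^{2r+2})^{1/(2r+1)}\}$. Hence

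$$\mathcal R_N\asymp\max\Big\{\frac\sigma N,\ \sigma^{-1/(2r+1)}N^{-2r/(2r+1)}\Big\}.$$

For a small target gap $\varepsilon$, the required sample size is thus of order

$$\max\big\{\sigma/\varepsilon,\ \sigma^{-1/(2r)}\varepsilon^{-1-1/(2r)}\big\},$$

whereas the SAA requires order $\max\{\sigma/\varepsilon,\ \sigma^{1/2}\varepsilon^{-3/2}\}$. As $\varepsilon\to0$, a bound on the first derivative alone saves a factor $\sigma$. Each further derivative improves the exponent of $\varepsilon$. $\diamond$

**Example 2** Let $\omega$ be the sum of an arbitrary integrable vector and an independent normal vector with covariance $\sigma^2I$. The $L^2$ norms of the Hermite polynomials give $|\Delta|_if^{(k)}\le\sigma^{-k-1}\sqrt{(k+1)!}$. Let $B_k$ be twice this bound, and let $\sigma\ge3$, so that $H\le S$. Then

$$(NB_k^2)^{1/(2k+1)}=\sigma^{-1}\big(4N(k+1)!/\sigma\big)^{1/(2k+1)}.$$

For $k=\lceil\log N\rceil$ this is at most $C\sqrt{2+\log N}/\sigma$. Conversely, if $\log N\ge\sigma^2$, then $N/\sigma\ge\sqrt N$. For every $k$ the expression is then at least

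$$\frac{\sqrt{k+1}}{C\sigma}\exp\Big(\frac{\log N}{4k+2}\Big)\ge\frac{\sqrt{\log N}}{2C\sigma},$$

because $e^t\ge\sqrt t$. Over the class defined by these bounds, therefore,

$$\mathcal R_N\asymp\frac{\sigma+\sqrt{\log N}}N.$$

Integrality costs only a constant factor up to $N=e^{\sigma^2}$. This conclusion uses that the constants in Theorem 4 do not depend on the order $k$. $\diamond$

### 5.2 The shifted LP-relaxation

For SIR models with $q>0$ we have $v(s)=\sum_iq_i\lceil s_i\rceil^+$ and $L=|q|$. Keeping only the term $l=0$ in the definition of $b_j$, and taking $h=1$, replaces $K_i$ by the average $U_i$ over a centered unit interval. Averaging $\lceil t\rceil^+$ in this way gives $(t+\frac12)^+$. Thus the shifted LP-relaxation of Romeijnders et al. (2016b) is the first term of our construction.

**Corollary 1** *Consider a SIR model with $q>0$ and $f\in\mathcal P(B,\kappa)$. Let $\hat x$ minimize*

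$$cx+\frac1N\sum_{n=1}^N\sum_{i=1}^mq_i\big(\omega_i^n-(Tx)_i+\tfrac12\big)^+$$

*over $X$. Then, with $C$ depending only on $m$ and an upper bound for $B_0$,*

$$\mathbb E[F(\hat x)]-\eta^*\le C\,\frac{|q|^2}\kappa\Big(\frac1N+B_1^2\Big).$$

*Proof* Repeat the proof of Theorem 1 with $U_i$ in place of $K_i$ and $h=1$. Since $v$ is separable, the deterministic error is Lipschitz in $z_i$ with constant $q_i\|U_if-f\|_{1,i}$. Taylor's formula gives $\|U_if-f\|_1\le B_1/24$ and $\|\partial_i(U_if-f)\|_1\le B_1/4$. The random term satisfies Lemma 4(ii) with $\tau=C|q|/\sqrt N$. Lemma 5 completes the proof. $\square$

In the setting of Theorem 4 with $B_1$ of order $\sigma^{-2}$, this bound is of order $\sigma/N+\sigma^{-3}$. The convex approximation is therefore minimax optimal, up to a constant, for $N\le\sigma^4$. By Theorem 5, if $N/\sigma^2\to\infty$ and $N/\sigma^5\to0$, its worst-case gap is of smaller order than that of the exact solution of the integer SAA on the same sample.

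## 6 Conclusion

We have bounded the expected optimality gap of sampled mixed-integer recourse models under quadratic growth, in terms of an arbitrary sequence of higher-order total variations. For dispersed right-hand sides, a purely integer row and first stages satisfying (A), we have determined the minimax gap up to constants. Each additional derivative can postpone the sample size at which integrality becomes statistically costly. The SAA cannot use this information, while a scenario-by-scenario algorithm can in the strongly convex case.

Several questions remain. Our step length $h$ depends on the bounds $B_k$, and we have not studied how to choose it from the data. We have not determined the minimax gap for discontinuous value functions without a purely integer row. It would also be of interest to find the counterpart of (3) for multistage models.
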